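\documentclass[11pt]{amsart}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}

\def\x{\mathbf{x}}
\def\bB{\mathbf{B}}
\def\bS{\mathbf{S}}
\def\bE{\mathbf{E}}
\def\N{\mathbb{N}}
\def\Z{\mathbb{Z}}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\K{\mathcal{K}}
\def\cA{\mathcal{A}}
\def\cB{\mathcal{B}}
\def\om{\mathbf{\Omega}}
\def\tom{\widetilde{\mathbf{\Omega}}}
\def\lf{\underline{f}}
\def\uf{\overline{f}}
\def\eps{\varepsilon}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\ord}{ord}

\begin{document}
\title[Recovering a problem from its tri-diagonal matrices]{Recovering a polynomial optimization problem from its tri-diagonal moment matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

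\begin{abstract}
Lasserre's univariate hierarchy bounds the extrema of a polynomial $f$ on a compact set $\om\subset\R^n$ by the extreme eigenvalues of tri-diagonal matrices. These matrices depend only on the distribution of the values of $f$. We show that this reduction to one dimension loses no information. Let $\om$ be a simple polytope, a ball or a sphere. Let $f$ have degree at least three, and suppose that its complex KKT points are nondegenerate, have distinct values, and do not lie at infinity. Among such problems, an explicit finite number of the bounds determines both $\om$ and $f$, and hence the global minimizer, up to an affine change of variables. As a consequence, the integrals of the powers of $f$ generate the field of invariants of the symmetry group of $\om$.
\end{abstract}
\maketitle

\section{Introduction}

This paper shows that a polynomial optimization problem in $n$ variables can be recovered from one probability measure on the real line, the distribution of the values of its objective. That measure does not change under affine changes of variables. Under an explicit nondegeneracy condition we prove that this is the only ambiguity. The feasible set, the objective and the minimizer are then all encoded in the extreme eigenvalues of finitely many tri-diagonal matrices.

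\subsection*{Background}
Let $f$ be a real polynomial on a compact set $\om\subset\R^n$, and let
\[
\lf=\min\{f(\x):\x\in\om\},\qquad \uf=\max\{f(\x):\x\in\om\}.
\]
Let $\lambda$ be a probability measure with support $\om$, and let $\#\lambda$ be its pushforward by $f$, with moments
\[
\#\lambda_k=\int_\om f^k\,d\lambda,\qquad k\in\N .
\]
Let $J_r$ be the leading $(r+1)\times(r+1)$ block of the Jacobi matrix of $\#\lambda$. Building on his measure-based hierarchy \cite{lass-siopt}, Lasserre \cite{lass-tri} proved that
\begin{equation}\label{bounds}
\tau^\ell_r:=\lambda_{\min}(J_r)\downarrow\lf,\qquad
\tau^u_r:=\lambda_{\max}(J_r)\uparrow\uf .
\end{equation}
Slot and Laurent \cite{slot} obtained the rate $O(\log^2r/r^2)$ under a mild condition on $\om$. The matrices are computable on simple sets such as the box, the simplex, the ball and the sphere.

The paper \cite{lass-tri} ends with the observation that the method gives the optimal value but no minimizer, because the problem that it solves is one-dimensional. It then asks whether values are easier to compute than minimizers. Underlying this is a question about information: \emph{what does the one-dimensional problem retain of the original one?}

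Sometimes a good deal is lost. The cubics
\begin{equation}\label{example}
x_1(x_1^2+x_2^2)\qquad\mbox{and}\qquad x_1^3-3x_1x_2^2
\end{equation}
read $\varrho^3\cos\vartheta$ and $\varrho^3\cos3\vartheta$ in polar coordinates, so they have the same distribution under every rotation invariant measure; see \cite{assaad}. On the unit ball the first has one minimizer and the second has three.

The reconstruction theorems known to us use more than one distribution. Gravin, Lasserre, Pasechnik and Robins \cite{glpr} recover a polytope from its pushforwards by $n+1$ known linear forms. Lasserre and Putinar \cite{lass-put} recover a polynomial from multivariate moments of its sublevel set. In the closest work, Assaad \cite{assaad} recovers any polynomial on Gaussian space, up to an orthogonal map, from joint moments of its values at several correlated points. His theorem needs no nondegeneracy, but it uses many joint distributions. Here we use a single distribution, and the set and the polynomial are both unknown.

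\subsection*{Contribution}
Let $\om$ be a simple polytope, the unit ball or the unit sphere, and let $\lambda$ be uniform on $\om$. Call a polynomial $f$ of degree $d\geq3$ \emph{regular} if its complex critical points on the faces of $\om$ are nondegenerate, have distinct values, and do not lie at infinity (Definition \ref{def-regular}). Almost every polynomial is regular. The number $m$ of these critical points depends only on $\om$ and $d$. It is $(d+1)^n$ for the box and $(d^{n+1}-1)/(d-1)$ for the simplex. We prove three things.

\medskip
{\bf I.} \emph{Two regular problems with the same degree and dimension, and with the same bounds $\tau^\ell_r,\tau^u_r$ for $r\leq2m^2$, differ by an affine change of variables} (Theorems \ref{th-main} and \ref{th-bounds}). Here $m$ is the larger of their two numbers of critical points.

\medskip
{\bf II.} The minimizer is given by a formula. From $\#\lambda$ we construct univariate polynomials $\xi_1,\ldots,\xi_n$ such that the global minimizer is $(\xi_1(\lf),\ldots,\xi_n(\lf))$ in a suitable system of affine coordinates (Theorem \ref{th-coord}).

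\medskip
{\bf III.} For fixed $\om$, every polynomial invariant of $f$ under the symmetries of $\om$ is a rational function of $\#\lambda_1,\ldots,\#\lambda_{4m^2}$ (Corollary \ref{cor-inv}). Hence a generic $f$ is determined among \emph{all} polynomials of degree at most $d$, regular or not.

\medskip
The proof studies the Laplace transform $E(s)=\int e^{sf}d\lambda$. By Stokes' formula it is a component of a linear differential system whose only singularities are $s=\infty$ and $s=0$. The behavior at $\infty$ yields the space of functions on the critical points, but does not say where these points lie. The behavior at $0$ measures degrees, and so singles out the affine functions. These functions place the critical points in space, and the critical points determine $\om$ and $f$.

The module and the filtration that we use are variants, for sets with boundary, of the Brieskorn lattice and the Malgrange--Kashiwara filtration of a tame polynomial, studied by Sabbah \cite{sabbah}. Recovering a polynomial from period data through its Jacobian ring is the theme of the generic Torelli theorem of Donagi \cite{donagi}. The count of moments uses Fuchs' relation, as in Bertrand and Beukers \cite{bb} and Batenkov and Binyamini \cite{batenkov}. We use these ideas but none of the results of these papers.

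\section{Main result}

\subsection{Notation, definitions and preliminary results}
Throughout, $n\geq2$ and $d\geq3$ are fixed. We write $\C[\x]_d$ for the complex polynomials of degree at most $d$, and $f_d$ for the homogeneous part of degree $d$ of $f$. Polynomials may have complex coefficients unless they are said to be real. Put
\[
q(\x)=x_1^2+\cdots+x_n^2,\qquad L_{ij}=x_i\partial_j-x_j\partial_i .
\]

\subsection*{Simple sets and their faces}
A \emph{simple set} $\om\subset\R^n$ is a simple convex polytope of dimension $n$, the unit ball $\bB$, or the unit sphere $\bS$. The \emph{faces} of a polytope are its nonempty faces, including itself. The faces of $\bB$ are $\bB$ and $\bS$, and the only face of $\bS$ is $\bS$. Faces other than $\bS$ are called \emph{flat}. A \emph{facet} of a face $Y$ is a face $Z\subset Y$ of dimension $\dim Y-1$, and $\nu_Z$ is its outer unit normal in $Y$. Let $c_Y=\dim\om-\dim Y$.

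Let $\lambda_Y$ be the Euclidean volume on $Y$ (the unit mass if $Y$ is a vertex), divided by the volume of $\om$. Thus $\lambda=\lambda_\om$ is a probability measure.

Let $\hat Y\subset\C^n$ be the complex affine hull of $Y$ if $Y$ is flat, and the quadric $\{q=1\}$ if $Y=\bS$. Let $A_Y$ be the ring of polynomial functions on $\hat Y$. The degree of such a function is the least degree of a polynomial that represents it. On each flat face we fix orthonormal affine coordinates, again written $x_i$; on $\om$ these are the standard ones.

A \emph{vector field} $a$ on $Y$ is a combination, with coefficients in $A_Y$, of the $\partial_i$ if $Y$ is flat and of the $L_{ij}$ if $Y=\bS$. These generators span every tangent space of $\hat Y$. On the sphere, the divergence of $\sum a_{ij}L_{ij}$ is $\sum L_{ij}a_{ij}$.

\subsection*{Regular problems}
For $f\in\C[\x]_d$, let $\K_Y$ be the set of critical points of the restriction of $f$ to $\hat Y$. A vertex is its own critical point. The disjoint union $\K$ of the sets $\K_Y$ is the set of complex KKT points, without feasibility or sign conditions.

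\begin{defn}\label{def-regular}
The polynomial $f$ is \emph{regular} on $\om$ if the following hold.
\begin{enumerate}
\item[(R1)] For every flat face $Y$, the restriction of $f_d$ to the direction space of $\hat Y$ has no nonzero critical point. If $\bS$ is a face, then $q$ and the $L_{ij}f_d$ have no common zero other than $0$.
\item[(R2)] The points of each $\K_Y$ are nondegenerate critical points on $\hat Y$, and $f$ is injective on $\K$.
\end{enumerate}
\end{defn}

By (R2), a point of $\K_Y$ never lies on $\hat Z$ for a facet $Z$ of $Y$, because it would then belong to $\K_Z$ too. Also, a real regular polynomial has a unique global minimizer. The next lemma is standard commutative algebra and is proved in the Appendix.

\begin{lem}\label{lem-division}
The regular polynomials form a nonempty Zariski open subset of $\C[\x]_d$. If $f$ is regular, then $m_Y:=|\K_Y|$ equals $(d-1)^{\dim Y}$ for flat $Y$, and $2\sum_{j<n}(d-1)^j$ for $Y=\bS$. Moreover there are monomials $e_{Y,1},\ldots,e_{Y,m_Y}$, including $1$ and the coordinates, with the following properties.
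\begin{enumerate}
\item[(a)] Every $h\in A_Y$ of degree at most $\delta$ can be written
\begin{equation}\label{division}
h=\sum_{\deg e_{Y,i}\leq\delta}\gamma_i\,e_{Y,i}+a(f),\qquad\gamma_i\in\C,
\end{equation}
where the coefficients of the vector field $a$ have degree at most $\delta-d+1$ if $Y$ is flat, and at most $\delta-d$ if $Y=\bS$. In both cases $\deg\dv a\leq\delta-d$.
\item[(b)] If $h$ vanishes on $\K_Y$, then all $\gamma_i$ vanish. In particular such an $h$ is zero if $\deg h\leq d-2$, or if $Y=\bS$ and $\deg h\leq d-1$.
\item[(c)] The same monomials serve for all polynomials near $f$. For each $\delta$, one can choose $\gamma_i$ and $a$ linear in $h$ and holomorphic in $f$.
\end{enumerate}
\end{lem}

From now on $f$ is regular on $\om$, and $m=|\K|=\sum_Ym_Y$.

\subsection*{Laplace transforms}
Put $z=1/s$. For $h\in A_Y$ define
\[
[h]_Y(s)=z^{c_Y}\int_Yh\,e^{sf}\,d\lambda_Y,\qquad
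E=[1]_\om=\sum_{k\geq0}\#\lambda_k\,\frac{s^k}{k!}.
\]
Differentiation and Stokes' formula give
\begin{align}
\partial_s[h]_Y&=[fh]_Y-c_Y\,z\,[h]_Y,\label{deriv}\\
[a(f)]_Y&=-z\,[\dv a]_Y+\sum_{Z}[a\cdot\nu_Z]_Z,\label{stokes}
\end{align}
where $Z$ runs over the facets of $Y$. Let $M$ be the $\C[z]$-module of functions generated by all the $[h]_Y$. Both $M$ and $zM$ are stable under $\partial_s$.

Define
\[
v_Y=d\,c_Y+\dim Y\quad(Y\mbox{ flat}),\qquad v_\bS=d\,c_\bS+n-2 .
\]
List the functions $[e_{Y,i}]_Y$ as $E_1=E,E_2,\ldots,E_m$. If $E_i=[e]_Y$, put $w_i=v_Y+\deg e$. A \emph{term} is an expression $z^jE_i$ with $j\in\Z$, and its \emph{weight} is $w_i+jd$.

\begin{lem}\label{lem-reduce}
Each $[h]_Y$ is a linear combination of terms $z^jE_i$ with $j\geq0$ and weight at most $v_Y+\deg h$. In particular $E_1,\ldots,E_m$ generate $M$.
\end{lem}
\begin{proof}
Use induction on $\dim Y$ and then on $\delta=\deg h$. Insert \eqref{division} and apply \eqref{stokes}. The function $z[\dv a]_Y$ contributes weights at most $d+v_Y+(\delta-d)$. For a facet $Z$ we have $v_Z+\deg\nu_Z=v_Y+d-1$, since $\nu_Z$ is constant if $Z$ is flat and $\nu_\bS=\x$. So $[a\cdot\nu_Z]_Z$ also contributes weights at most $v_Y+\delta$.
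\end{proof}

Hence $\bE=(E_1,\ldots,E_m)^T$ satisfies a system
\begin{equation}\label{system}
\partial_s\bE=\cA\,\bE,\qquad\cA\in\C[z]^{m\times m}.
\end{equation}

\subsection*{The behavior at $s=\infty$}

\begin{lem}\label{lem-fiber}
There are a subset $\Sigma\subset\K$ and an isomorphism $M/zM\to\C^\Sigma$ under which $\partial_s$ becomes multiplication by $f$ and $[h]_Y$ becomes $\kappa_Yh$. Here $\kappa_\om=1$, and $\kappa_Y$ is a function on $\Sigma$ that vanishes outside $\hat Y$ and has no zero on $\Sigma\cap\K_Y$.
\end{lem}
\begin{proof}
Write $h_Y$ for the element $h\in A_Y$ of $\bigoplus_YA_Y$. Let $Q$ be the quotient of this sum by the relations $a(f)_Y=\sum_Z(a\cdot\nu_Z)_Z$. It is a $\C[\x]$-module. By \eqref{deriv} and \eqref{stokes}, the map $h_Y\mapsto[h]_Y$ induces a surjection $Q\to M/zM$ that turns multiplication by $f$ into $\partial_s$.

Filter $Q$ by the dimension of the faces. By Lemma \ref{lem-division}(b), the graded pieces are quotients of the modules $\bigoplus_{\dim Y=k}\C^{\K_Y}$. The points of $\K$ are distinct, so $Q=\bigoplus_{p\in\K}Q_p$, where $\dim Q_p\leq1$ and $h$ acts on $Q_p$ as $h(p)$. The same argument applies to the submodule generated by the faces contained in a given face $Z$. Thus, for $p\in\K_Y$, the $p$-component of $1_Z$ vanishes unless $Z\supset Y$, and that of $1_Y$ spans $Q_p$.

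We claim that the $p$-component of $1_\om$ spans $Q_p$ too. Take a chain $\om=Y_0\supset Y_1\supset\cdots\supset Y$ in which each face is a facet of the preceding one. If $\om$ is a simple polytope, the facets of $Y_j$ that contain $Y$ have independent normals. So there is a constant field $a$ on $Y_j$ whose normal component is $1$ on $Y_{j+1}$ and $0$ on the other facets containing $Y$. For the ball take $a=\sum x_i\partial_i$. In $Q_p$ the relation for $a$ reads $1_{Y_{j+1}}=a(f)(p)\,1_{Y_j}$, which proves the claim.

The kernel of $Q\to M/zM$ is stable under $f$, so by (R2) it is a sum of some of the $Q_p$. Let $\Sigma$ be the set of $p$ for which $Q_p$ has nonzero image, and use the components of $1_\om$ as a basis.
\end{proof}

Most points of $\K$ are not real or lie outside $\om$. The next result says that the integral over $\om$ detects every one of them. Its proof is in the Appendix.

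\begin{prop}\label{prop-indep}
We have $\Sigma=\K$. Equivalently, $E_1,\ldots,E_m$ are linearly independent over $\C(s)$.
\end{prop}

The two statements are equivalent because $M$ is finitely generated and torsion free, hence free of rank $|\Sigma|$.

\begin{cor}\label{cor-intrinsic}
The $\C[z]$-module $M$ is generated by $E$ and its derivatives. So it depends only on the moments $\#\lambda_k$.
\end{cor}
\begin{proof}
Let $M_0$ be the submodule that they generate. The powers of $f$ span $\C^\K$, so $M=M_0+zM$. Thus $z$ acts surjectively on the finitely generated module $M/M_0$. This module is therefore finite-dimensional, and $z$ is invertible on it. On it we have $\partial_sz^{-1}-z^{-1}\partial_s=1$. Taking traces gives $M/M_0=0$.
\end{proof}

The module also records the dimension of the face to which a critical point belongs.

\begin{lem}\label{lem-dimension}
Let $p\in\K_Y$ and $\rho\in\C$. There is $\omega\in M\setminus zM$ with $(\partial_s-f(p)+\rho z)\,\omega\in z^2M$ if and only if $\rho=\rho_p:=\dim\om-\frac12\dim Y$.
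\end{lem}
\begin{proof}
Put $c=f(p)$ and $k=\dim Y$. In the local ring of $\hat Y$ at $p$, the derivatives of $f$ generate the maximal ideal, and $f-c$ lies in its square. Clearing denominators gives
\[
b\,(f-c)=a(f),\qquad b\in A_Y,\quad b(p)=1,\quad a(p)=0 .
\]
Let $H$ be the Hessian of $f$ and $B$ the linear part of $a$ at $p$, in local coordinates. Comparing quadratic terms gives $HB+B^TH=H$, so $\dv a(p)=\operatorname{tr}B=k/2$.

After multiplying $a$ and $b$ by a suitable polynomial, we may assume that they vanish on the facets of $Y$, and to second order at the other points of $\K\cap\hat Y$. Then $\dv a-\frac k2b$ vanishes on $\K\cap\hat Y$. By \eqref{deriv}, \eqref{stokes} and Lemma \ref{lem-fiber},
\[
(\partial_s-c)[b]_Y=-z\,[\dv a+c_Yb]_Y\equiv-\rho_p\,z\,[b]_Y\pmod{z^2M}.
\]
The image of $[b]_Y$ in $\C^\K$ is a nonzero multiple of the indicator of $p$. This proves existence.

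Conversely, any $\omega$ as in the statement equals $[b]_Y+z\eta$ with $\eta\in M$, up to a scalar. Then $(\rho-\rho_p)[b]_Y+(\partial_s-c)\eta\in zM$. Evaluating its image at $p$ gives $\rho=\rho_p$.
\end{proof}

\subsection*{The behavior at $s=0$}
By Proposition \ref{prop-indep}, the terms form a basis of $M[s]$ over $\C$. Let $F_w$ be the span of the terms of weight at most $w$. The weight of $\phi\neq0$ is the least $w$ with $\phi\in F_w$. Call the terms $z^j[1]_\bS$ \emph{exceptional} and all the others \emph{ordinary}. A polytope has no exceptional terms. Put
\[
\theta=d\cdot s\,\partial_s .
\]

\begin{lem}\label{lem-euler}
The operator $\theta$ preserves each $F_w$. On $F_w/F_{w-1}$, the operator $\theta+w$ kills the ordinary terms, and $\theta+w-n+2$ maps the exceptional term, if there is one, into their span. Consequently
\begin{equation}\label{lower}
(\theta+w)(\theta+w-n+2)\,F_w\subset F_{w-1}.
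\end{equation}
\end{lem}
\begin{proof}
Since $\theta z^j=z^j(\theta-jd)$, it suffices to treat $[e]_Y$, where $e$ is one of the chosen monomials. Let $\delta=\deg e$ and $w=v_Y+\delta$. By \eqref{deriv},
\[
\theta[e]_Y=s\,[d\,fe]_Y-d\,c_Y[e]_Y .
\]
Let $\mathcal E=\sum x_i\partial_i$. The polynomial $\mathcal Ef-d\,f$ has degree less than $d$. We use Lemma \ref{lem-reduce} to bound weights.

If $Y$ is flat, apply \eqref{stokes} to $a=e\,\mathcal E$, for which $\dv a=(\dim Y+\delta)e$. On each facet $Z$, the function $a\cdot\nu_Z$ is a constant multiple of $e$, so $s[a\cdot\nu_Z]_Z\in F_{w-1}$. Hence $s[d\,fe]_Y\equiv-(\dim Y+\delta)[e]_Y$ modulo $F_{w-1}$, as required.

If $Y=\bS$ and $\delta\geq1$, take $a=-\delta^{-1}\sum_{i<j}(L_{ij}e)L_{ij}$. On the sphere,
\[
a(f)=e\,\mathcal Ef-\delta^{-1}\nabla e\cdot\nabla f,\qquad
\dv a=(\delta+n-2)\,e-\delta^{-1}\Delta e .
\]
Hence $s[d\,fe]_\bS\equiv-(\delta+n-2)[e]_\bS$ modulo $F_{w-1}$, as required.

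Finally, $(\theta+v_\bS-n+2)[1]_\bS=d\,s\,[f]_\bS$. In \eqref{division} for $h=f$, the field $a$ has constant coefficients, so $\dv a=0$ and $[a(f)]_\bS=0$. Modulo $F_{w-1}$, the function $s[f]_\bS$ is thus a combination of terms $s[e_{\bS,i}]_\bS$ with $\deg e_{\bS,i}=d$. These are ordinary.
\end{proof}

\subsection{Main result}
We first recover the space
\[
W=\{\,[h]_\om:\ \deg h\leq1\,\},
\]
which has dimension $n+1$ by Proposition \ref{prop-indep}. Say that a sequence in $M[s]$ \emph{tends to zero} if the orders at $s=0$ of its coordinates in a $\C[z]$-basis of $M$ tend to $+\infty$. This does not depend on the basis. In the basis $(E_i)$, it means that the weights tend to $-\infty$. For $k\in\N$ put
\[
\Pi_k(\theta)=\prod_{w=-k}^{v_\om+1}(\theta+w)(\theta+w-n+2).
\]

\begin{thm}\label{th-coord}
Let $f$ be regular on the simple set $\om$.
\begin{enumerate}
\item[(a)] The space $W$ consists of the entire functions $\phi\in M$ for which $\Pi_k(\theta)\phi$ tends to zero. Hence $W$ depends only on $E$, $n$, $d$ and $\dim\om$.
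\item[(b)] Let $E,\phi_1,\ldots,\phi_n$ be a basis of $W$. Let $\xi_j$ be the unique polynomial of degree less than $m$ with $\phi_j-\xi_j(\partial_s)E\in zM$. Then $\phi_j=[T_j]_\om$ for an invertible affine map $T=(T_1,\ldots,T_n)$, and
\begin{equation}\label{formula}
T(p)=\big(\xi_1(f(p)),\ldots,\xi_n(f(p))\big),\qquad p\in\K .
\end{equation}
If $f$ is real, its minimizer $\x^*$ satisfies $T(\x^*)=(\xi_1(\lf),\ldots,\xi_n(\lf))$.
\end{enumerate}
\end{thm}
\begin{proof}
(a) An element $\phi$ of $W$ is entire and lies in $F_{v_\om+1}$. By \eqref{lower}, $\Pi_k(\theta)\phi\in F_{-k-1}$.

Conversely, let $\phi\in M$ be nonzero and entire, and let $w$ be its weight. We claim that if $w>n-2$, then $\phi$ contains no exceptional term of weight $w$. Such a term equals $s^{-l}\int_\bS e^{sf}d\lambda_\bS$ with $w=ld+n-2$, so $l\geq1$ and it has a pole of order $l$ at $0$. Here $\om$ is $\bB$ or $\bS$. So every ordinary term is $s^{-l'}$ times an entire function and has weight greater than $l'd+n-2$. Therefore all other terms of $\phi$, ordinary or exceptional, have poles of order less than $l$. This contradicts the fact that $\phi$ is entire, and proves the claim.

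If $w>v_\om+1$, the claim and Lemma \ref{lem-euler} give
\[
\Pi_k(\theta)\phi\equiv\Pi_k(-w)\,\phi\pmod{F_{w-1}}.
\]
All linear factors of $\Pi_k(-w)$ are negative. So $\Pi_k(\theta)\phi$ has weight $w$ for every $k$, and it does not tend to zero.

It remains to treat $w\leq v_\om+1$. As $\phi\in M$, only terms $z^jE_i$ with $j\geq0$ occur in it. A proper flat face has $v_Y=n+(d-1)c_Y\geq n+2$. The boundary of the ball has $v_\bS=n+d-2\geq n+1$. It could contribute only an exceptional term of weight $n+1$, which the claim excludes. So all terms of $\phi$ have the form $z^j[e]_\om$ with $jd+\deg e\leq1$, and $\phi\in W$. The last assertion of (a) follows from Corollary \ref{cor-intrinsic}.

(b) The affine functions $1,T_1,\ldots,T_n$ are linearly independent, so $T$ is invertible. In $M/zM=\C^\K$, the image of $\phi_j$ is $T_j$ and the image of $\xi_j(\partial_s)E$ is $\xi_j\circ f$. Lagrange interpolation gives the existence and uniqueness of $\xi_j$, and \eqref{formula}.
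\end{proof}

We now compare two problems. A tilde marks the objects attached to the second one.

\begin{thm}\label{th-main}
Let $\om,\tom\subset\R^n$ be simple sets of the same dimension. Let $f,\tilde f\in\C[\x]_d$ be regular on $\om$ and $\tom$ respectively, and suppose that
\[
\int_\om f^k\,d\lambda=\int_{\tom}\tilde f^k\,d\tilde\lambda,\qquad k\in\N .
\]
Then $f=\tilde f\circ T$ on $\om$ for an invertible affine map $T$ of $\C^n$. Either both sets are polytopes and $T(\om)=\tom$, or $\om=\tom\in\{\bB,\bS\}$ and $T\in O(n,\C)$. If $f$ and $\tilde f$ are real, then so is $T$.
\end{thm}
\begin{proof}
\emph{The map.} We have $E=\tilde E$, hence $M=\tilde M$ and $W=\tilde W$. The eigenvalues of $\partial_s$ on $M/zM$ are the values of $f$ on $\K$, and also those of $\tilde f$ on $\tilde\K$. So there is a bijection $p\mapsto\tilde p$ from $\K$ to $\tilde\K$ with $f(p)=\tilde f(\tilde p)$. By Lemma \ref{lem-dimension}, $p$ and $\tilde p$ belong to faces of the same dimension.

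Apply Theorem \ref{th-coord}(b) to both problems, with $\phi_j=\int_{\tom}x_je^{s\tilde f}d\tilde\lambda$. The polynomials $\xi_j$ are the same for both, and the affine map of the second problem is the identity. So the map $T$ of the first problem satisfies
\[
T(p)=\tilde p,\qquad p\in\K .
\]
If $f$ and $\tilde f$ are real, then $[T_j]_\om=\phi_j$ is real for real $s$. Thus $[\operatorname{Im}T_j]_\om=0$ and $T$ is real.

\emph{The set.} If one of the sets has vertices then so has the other, and $T$ maps the vertices of $\om$ onto those of $\tom$. Hence $T(\om)=\tom$. Otherwise $\om=\tom$ is $\bB$ or $\bS$, and $q\circ T-1$ vanishes on $\K_\bS$. By Lemma \ref{lem-division}(b) it vanishes on $\hat\bS$, so $q\circ T-1=\gamma(q-1)$ for a constant $\gamma$. Comparing linear terms gives $T(0)=0$, and comparing constant terms then gives $\gamma=1$. So $T\in O(n,\C)$.

\emph{The objective.} The polynomial $u=\tilde f\circ T-f$ has degree at most $d$ and vanishes on $\K$. We show by induction on $\dim Y$ that it vanishes on every $\hat Y$. For a vertex this is clear.

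If $Y=\bS$, Lemma \ref{lem-division} gives $u=a(f)$, where $a$ is a combination of the $L_{ij}$ with constant coefficients. Each $p\in\K_\bS$ is critical on $\hat\bS$ for $f$ and for $\tilde f\circ T$, hence for $u$. The differential of $a(f)$ at $p$ is the Hessian of $f$ applied to $a(p)$. By (R2), $a(p)=0$. The components of $a$ are linear forms that vanish on $\K_\bS$, so they are zero by Lemma \ref{lem-division}(b). Thus $u=0$ on $\hat\bS$.

If $Y$ is flat of positive dimension, let $\beta$ be the product of the equations of its facets. Then $\deg\beta\geq2$, and by induction $u=\beta u_1$ on $\hat Y$ with $\deg u_1\leq d-2$. Since $\beta$ has no zero on $\K_Y$, the polynomial $u_1$ vanishes there. By Lemma \ref{lem-division}(b), $u_1=0$.
\end{proof}

\subsection{On finitely many moments}
We use the classical splitting lemma \cite[\S11]{wasow}. If a square matrix $\cA$ over $\C[[z]]$ has distinct eigenvalues at $z=0$, there is an invertible matrix $U$ over $\C[[z]]$ such that
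\begin{equation}\label{split}
U^{-1}\cA\,U-U^{-1}\partial_sU\quad\mbox{is diagonal.}
\end{equation}
The coefficients of $U$ are found recursively, dividing only by differences of eigenvalues. So the same holds with $\C[[\eps]]$ in place of $\C$, provided the eigenvalues are distinct at $z=\eps=0$.

\begin{lem}\label{lem-finite}
In Theorem \ref{th-main} it suffices that the moments agree for $k\leq4\bar m^2$, where $\bar m=\max(m,\tilde m)$.
\end{lem}
\begin{proof}
Suppose that $y=E-\tilde E\neq0$. Form the direct sum of the two systems \eqref{system}, and to each of its solutions associate the difference of the two first components. These differences form the solution space of a monic differential equation over $\C(s)$, of some order $k\leq2\bar m$. One solution is $y$. The logarithmic derivative $\psi$ of the Wronskian is a rational function. We estimate its residues.

At $s_0\neq0$ all solutions are holomorphic, so $\operatorname{res}_{s_0}\psi\geq0$.

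Near $0$ put $t=s^{1/d}$, so that $\theta=t\partial_t$, and multiply the $i$-th unknown of \eqref{system} by $t^{w_i}$. By Lemma \ref{lem-euler} the system becomes $t\partial_tG=N(t)G$, with $N$ polynomial and $N(0)(N(0)-n+2)=0$. Its solutions are polynomials in $\log t$ whose coefficients are holomorphic in $t$. Since $w_1\leq n$, the scalar equation is regular singular at $0$, with real exponents that are at least $-n/d$. One exponent is $\ord_0y$. The residue of $\psi$ is the sum of the exponents minus $\binom k2$, so
\[
\operatorname{res}_0\psi\geq\ord_0y-(k-1)\frac nd-\binom k2 .
\]

At $\infty$ apply \eqref{split}. By Lemma \ref{lem-dimension} the diagonal entries are $f(p)-\rho_pz+O(z^2)$, with $\rho_p>0$, and similarly for $\tilde f$. So the scalar equation has a basis of formal solutions of the form $e^{cs}s^{-\rho}\sigma(z)$, with $\rho>0$ and $\sigma\in\C[[z]]$. Their Wronskian has the same form. Hence the coefficient of $1/s$ in the expansion of $\psi$ at $\infty$ is negative.

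This coefficient is the sum of the finite residues of $\psi$. As $n\leq\bar m$, we get
\[
\ord_0y<(k-1)\Big(\frac k2+\frac nd\Big)<4\bar m^2 .\qedhere
\]
\end{proof}

Now fix $\om$. Let $V$ be the space of restrictions to $\om$ of real polynomials of degree at most $d$. Let $\Gamma$ be the group of real affine bijections that preserve $\om$. It is finite for a polytope and equals $O(n)$ otherwise.

\begin{cor}\label{cor-inv}
Every $\Gamma$-invariant polynomial on $V$ is a rational function of $\#\lambda_1,\ldots,\#\lambda_{4m^2}$. There is a nonzero polynomial $D$ on $V$ with the following property. If $D(f)\neq0$, and $g\in V$ is any polynomial with the same first $4m^2$ moments as $f$, then $g=f\circ T$ for some $T\in\Gamma$.
\end{cor}
\begin{proof}
Let $\mu(f)$ be the vector of these moments, and extend $\mu$ and an invariant $I$ to $V\otimes\C$. If $\Gamma=O(n)$, then $I$ is invariant under $O(n,\C)$. By Lemma \ref{lem-finite}, $I$ is constant on the fibers of $\mu$ within the Zariski open set of regular polynomials. The projection from the closure of the image of $(\mu,I)$ to that of $\mu$ is therefore generically injective, hence birational. So $I$ is a rational function of $\mu$, which can be taken real.

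Apply this to a finite set of generators of the invariant ring, and let $D(f)=P(\mu(f))$ be a common denominator. If $D(f)\neq0$ and $\mu(g)=\mu(f)$, then all invariants agree at $f$ and $g$. The invariants of a compact group separate its orbits.
\end{proof}

\subsection{Link with tri-diagonal matrices}
Let $f$ be real and not constant on $\om$. The monic orthogonal polynomials of $\#\lambda$ satisfy
\begin{equation}\label{recurrence}
\pi_{r+1}(t)=(t-b_r)\,\pi_r(t)-a_{r-1}^2\,\pi_{r-1}(t).
\end{equation}
The matrix $J_r$ has diagonal $b_0,\ldots,b_r$, off-diagonal $a_0,\ldots,a_{r-1}>0$, and characteristic polynomial $\pi_{r+1}$. The following fact is known from inverse eigenvalue problems, see \cite{pickmann}; we include the short proof.

\begin{prop}\label{prop-jacobi}
The numbers $\tau^\ell_r,\tau^u_r$ with $r\leq R$ determine $J_R$, and hence the moments $\#\lambda_k$ with $k\leq2R+1$.
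\end{prop}
\begin{proof}
We have $b_0=\tau^\ell_0$. Suppose that $\pi_{r-1}$ and $\pi_r$ are known. By \eqref{recurrence},
\[
b_r+a_{r-1}^2\,\frac{\pi_{r-1}(t)}{\pi_r(t)}=t\qquad\mbox{for }t=\tau^\ell_r\mbox{ and }t=\tau^u_r .
\]
By strict interlacing of zeros, the quotient is negative at $\tau^\ell_r$ and positive at $\tau^u_r$. So these two linear equations determine $b_r$ and $a_{r-1}^2$. Finally, $\#\lambda_k$ is the upper left entry of $J_R^k$ for $k\leq2R+1$.
\end{proof}

\begin{thm}\label{th-bounds}
Let $f$ and $\tilde f$ be real polynomials of degree $d\geq3$, regular on simple sets $\om,\tom\subset\R^n$ of the same dimension. The following are equivalent.
\begin{enumerate}
\item[(i)] The two problems have the same bounds \eqref{bounds} for all $r\leq2\max(m,\tilde m)^2$.
\item[(ii)] The two problems have the same pushforward measure.
\item[(iii)] There is an affine bijection $T$ of $\R^n$ with $T(\om)=\tom$ and $f=\tilde f\circ T$ on $\om$.
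\end{enumerate}
If $\om=\tom$ and $D(f)\neq0$, the equivalence holds for every nonconstant $\tilde f\in V$, regular or not, with $r\leq2m^2$ in {\rm(i)}.
\end{thm}
\begin{proof}
The map in (iii) carries $\lambda$ to $\tilde\lambda$, so (iii) implies (ii), and (ii) implies (i). Proposition \ref{prop-jacobi} and Lemma \ref{lem-finite} show that (i) implies (iii). For the last assertion use Corollary \ref{cor-inv} in place of Lemma \ref{lem-finite}.
\end{proof}

\subsection*{Discussion}
Example \eqref{example} shows that some hypothesis on $f$ is needed. Regularity plays the role of a simple spectrum: by Lemma \ref{lem-fiber} and Proposition \ref{prop-indep}, the critical values are the eigenvalues of $\cA$ at $s=\infty$. It holds after almost every perturbation of the coefficients of $f$.

The hypothesis $d\geq3$ is essential to the proof of Theorem \ref{th-coord}. When $d=2$, integrals over facets have the same weight as linear functions, and our argument does not separate them.

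\section{Appendix}

\begin{proof}[Proof of Lemma \ref{lem-division}]
Assume (R1). Consider the quotient of the polynomial ring by the partial derivatives of the leading form of $f|_{\hat Y}$ if $Y$ is flat, and by $q$ and the $L_{ij}f_d$ if $Y=\bS$. It is finite-dimensional. Choose the $e_{Y,i}$ to be a monomial basis of it. The relations have degree at least two, so $1$ and the coordinates are among them. Expanding the leading form of $h$ and using induction on $\delta$ gives (a). Each step inverts a surjective linear map that depends linearly on $f$, which gives (c).

Let $I_Y\subset A_Y$ be the ideal of all $a(f)$. We check that the $e_{Y,i}$, which span $A_Y/I_Y$, form a basis of it. For flat $Y$, both quotients have dimension $(d-1)^{\dim Y}$ by B\'ezout's theorem.

For $Y=\bS$, homogenize $f$ with a variable $x_0$. Let $R$ be the quotient of $\C[x_0,\x]$ by the $2\times2$ minors of the matrix with rows $\x$ and $\nabla_\x f$. The ideal of minors has height at most $n-1$, and $R/(x_0,q-x_0^2)$ is finite-dimensional by (R1). So the height is exactly $n-1$, and $R$ is Cohen--Macaulay of dimension two \cite[Theorem 18.18]{eisenbud}. Hence $q-x_0^2,\,x_0$ is a regular sequence, and $R/(q-x_0^2)$ is free over $\C[x_0]$. Its fibers at $x_0=0$ and $x_0=1$ are our two quotients, so they have the same dimension. This dimension is the algebraic degree $2\sum_{j<n}(d-1)^j$ of optimization over a quadric \cite{nie}.

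Under (R2) the ideal $I_Y$ is radical. This gives (b) and the value of $m_Y$.

Condition (R1) is Zariski open. Given (R1), condition (R2) says that multiplication by $f$ on $\bigoplus_YA_Y/I_Y$ has distinct eigenvalues, so it is Zariski open too.

Both conditions hold generically by a count of dimensions. The gradient of $f_d$ at a nonzero point is arbitrary. So a failure of (R1) imposes $\dim Y$ conditions at a projective point that depends on $\dim Y-1$ parameters. Since $d\geq3$, the $2$-jet of $f$ at one point is arbitrary, and so are its $1$-jets at two distinct points. So a degenerate critical point, or two distinct critical points with equal values, imposes one more condition than there are parameters. Finally, a point that is critical for two faces $Y\neq Z$ imposes at least $\max(\dim Y,\dim Z)>\dim(\hat Y\cap\hat Z)$ conditions.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop-indep}]
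Let $\Bbbk\subset\R$ be a countable field that contains the moments of $\lambda$ and over which all $\hat Y$ are defined. Call $f$ \emph{transcendental} if its coefficients are algebraically independent over $\Bbbk$, and let $\Bbbk(f)$ be the field that they generate. Such an $f$ is regular.

\medskip
\emph{Step 1: transcendental polynomials.} Let $k=|\Sigma|$. By Lemma \ref{lem-fiber} and Nakayama's lemma, $E,E',\ldots,E^{(k-1)}$ form a basis of the localization of $M$ at $z=0$. So the monic differential equation of least order satisfied by $E$ is
\[
E^{(k)}+\sum_{j<k}\alpha_j(z)\,E^{(j)}=0,
\]
where the $\alpha_j$ are rational functions without a pole at $z=0$, and
\[
\chi(t):=t^k+\sum_{j<k}\alpha_j(0)\,t^j=\prod_{p\in\Sigma}(t-f(p)).
\]
The Taylor coefficients of $E$ lie in $\Bbbk(f)$, so $\chi\in\Bbbk(f)[t]$.

Let $\chi_Y(t)=\prod_{p\in\K_Y}(t-f(p))\in\Bbbk(f)[t]$. The pairs $(f,p)$ with $p$ critical for $f$ on $\hat Y$ form a vector bundle over the irreducible variety $\hat Y$, and $\chi_Y$ has simple roots. Hence $\chi_Y$ is irreducible over $\Bbbk(f)$. The natural isomorphism between the fields of two transcendental polynomials respects $\chi$ and $\chi_Y$. It is therefore enough to find, for each $Y$, one transcendental $f$ for which $\chi$ and $\chi_Y$ have a common root.

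There is a nonempty open set of real polynomials that attain their maximum over $\om$ in the relative interior of $Y$. For a polytope, perturb $-\|\x-p\|^2-h(\x)$, where $p$ is a relative interior point of $Y$, and $h$ is affine, nonnegative on $\om$ and zero exactly on $Y$ there. For $Y=\bB$ perturb $-q$, and for $Y=\bS$ perturb $x_1$. Choose a transcendental $f$ in this open set. Then $\chi_Y(\uf)=0$. As $s\to+\infty$ we have $E^{(j)}(s)/E(s)\to\uf^{\,j}$, so the differential equation gives $\chi(\uf)=0$. Thus $\Sigma=\K$ for all transcendental $f$.

\medskip
\emph{Step 2: a family.} The rest of the proof is a formal version of isomonodromic deformation \cite{jmu}. We show that a linear relation at one regular polynomial would spread to its neighbors.

Let $f$ be regular, and choose $h\in\C[\x]_d$ with $f+h$ transcendental. Then $f_\eps=f+\eps h$ is transcendental for all but countably many $\eps$. Define $\bE_\eps$ from $f_\eps$ with the monomials chosen for $f$. Since $\partial_\eps[e]_Y=s[he]_Y$, Lemmas \ref{lem-division}(c) and \ref{lem-reduce} give, for small $\eps$,
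\[
\partial_s\bE_\eps=\cA\,\bE_\eps,\qquad\partial_\eps\bE_\eps=\cB\,\bE_\eps .
\]
Here $\cA$ and $z\cB$ are polynomial in $z$ and holomorphic in $\eps$, and
\begin{equation}\label{bounded}
\mbox{the entry $(i,j)$ of $\cB$ contains only powers $z^l$ with $ld\leq w_i-w_j$.}
\end{equation}
When $f_\eps$ is transcendental, Step 1 shows that
\begin{equation}\label{flat}
\partial_\eps\cA+\cA\cB=\partial_s\cB+\cB\cA,
\end{equation}
and that the eigenvalues of $\cA|_{z=0}$ are the $m$ critical values of $f_\eps$. By continuity both facts hold for all small $\eps$.

Take $U$ over $\C[[\eps,z]]$ as in \eqref{split}, and let $\hat\cA$ be the resulting diagonal matrix. Put $\hat\cB=U^{-1}\cB U-U^{-1}\partial_\eps U$. The pair $\hat\cA,\hat\cB$ still satisfies \eqref{flat}, so
\[
\partial_s\hat\cB_{ij}=(\hat\cA_{ii}-\hat\cA_{jj})\,\hat\cB_{ij},\qquad i\neq j .
\]
The factor in parentheses is a unit, while $\partial_s=-z^2\partial_z$ raises the order in $z$. So $\hat\cB$ is diagonal.

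Let $\Psi$ be the matrix over $\C[s,z][[\eps]]$ with $\partial_\eps\Psi=\cB\Psi$ and $\Psi|_{\eps=0}=\mathrm{Id}$. Then $\bE_\eps=\Psi\bE_0$ as formal series in $\eps$. Property \eqref{bounded} is preserved by matrix products, so $\Psi$ has it too. Over $\C((z))[[\eps]]$, the diagonal form of $\hat\cB$ gives
\begin{equation}\label{psi}
\Psi=U\operatorname{diag}(e^{s\beta_i}u_i)\,U_0^{-1},\qquad
\beta_i\in\eps\,\C[[\eps]],\quad u_i\in\C[[\eps,z]],
\end{equation}
where $U_0=U|_{\eps=0}$.

\medskip
\emph{Step 3: transport of a relation.} Suppose that the components of $\bE_0$ are dependent over $\C(s)$. Let $X\subset\C(s)^m$ be the annihilator of the space of relations, and let $k=\dim X<m$. Differentiating a relation shows that $X$ is stable under $\partial_s-\cA|_{\eps=0}$.

Over $\C((z))$, the columns of $U_0$ split the system into rank one summands. These are pairwise nonisomorphic, because the critical values are distinct. So $X\otimes\C((z))$ is spanned by the columns of $U_0$ with indices in some set $I$. Let $\zeta_0\in\Lambda^k\C[z]^m$ span $\Lambda^kX$. It is a $\C[[z]]$-multiple of the wedge product of those columns, and $\zeta_0\wedge\bE_0=0$. Put
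\[
\zeta=\exp\Big(-s\sum_{i\in I}\beta_i\Big)\,(\Lambda^k\Psi)\,\zeta_0 .
\]
Its entries lie in $\C[s,z][[\eps]]$, it is not zero, and $\zeta\wedge\bE_\eps=0$. By \eqref{psi} it contains no positive power of $s$. By \eqref{bounded} for $\Psi$, the powers of $z$ in it are bounded independently of the power of $\eps$. Hence $\zeta$ is a polynomial in $z$ with coefficients in $\C[[\eps]]$.

As $k<m$, some component of $\zeta\wedge\bE_\eps=0$ is a nontrivial linear relation over $\C[[\eps]]$ among finitely many of the functions $z^jE_{\eps,i}$. The Laurent coefficients of these functions at $s=0$ form a matrix of polynomials in $\eps$, with one row for each function. All its maximal minors must vanish identically. So the components of $\bE_\eps$ are dependent over $\C(s)$ for every $\eps$, which contradicts Step 1.
\end{proof}

\section{Conclusion}

For regular problems of degree at least three on simple polytopes, the ball and the sphere, the passage from $(\om,f)$ to the tri-diagonal matrices forgets only the choice of affine coordinates. The bounds $\tau^\ell_r$ and $\tau^u_r$ were designed to approximate two numbers, yet finitely many of them determine the whole problem, including its minimizer.

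This is a statement about exact data. It does not settle the question of running time raised in \cite{lass-tri}, and we have not studied numerical stability. Our number of levels $2m^2$ is polynomial in $d$ for fixed $\om$, but exponential in $n$. It would be interesting to know whether a number of levels comparable to the number $\binom{n+d}{d}$ of coefficients suffices for generic $f$.

\end{document}
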